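# Relaying with Deadline Constraint: A Short Proof of the Optimal Power Allocation with Full Channel State Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider minimum-energy delivery of a message by a deadline over a slotted decode-and-forward relay link, with mutual-information accumulation and full channel state information (CSI). For a fixed listening period and an active relay, Ho, Tan and Sun characterized the optimum as a generalized water-filling whose level in the relaying phase is the smaller of two thresholds. We give a short, self-contained proof of this theorem. Each receiver chooses the least multiplier that lets it decode, given the multiplier of the other. Composing the two choices gives a non-decreasing map of an interval, and its fixed point yields the optimum. The proof uses neither strong duality nor the necessity of the Karush-Kuhn-Tucker (KKT) conditions. It also avoids a monotonicity claim in the original proof, to which we give a counterexample.**

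## I. Introduction

We consider a source S that must get a message to a destination D within $K$ slots. A relay R listens during the first $\widetilde K$ slots, must decode by the end of them, and may then transmit. All SNRs are known in advance, and the total energy is to be minimized.

The main result of Ho, Tan and Sun [1, Theorem 2] solves this problem for fixed $\widetilde K$ when the relay is active. Their proof obtains multipliers from strong duality and solves the KKT system by cases. It then uses a four-part lemma to follow the allocation along the curve on which the constraint of D is tight. Our objective is to reach the same conclusion without these steps. The contributions are as follows.

(i) We prove the theorem for arbitrary fading, under the same active-relay assumption. One fixed point supplies the optimal multipliers, and one Phase 2 slot identifies the water level. The argument also proves that the optimum is unique, and it allows zero SNRs whenever the problem is feasible.

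(ii) We show that the Phase 1 powers need not be monotone along the curve, contrary to [1, Lemma 3, part 2]. The proof in [1] relies on this claim, so our argument also closes a gap.

(iii) For static channels with $0<\gamma^{\mathsf{SD}}<\gamma^{\mathsf{SR}}$, we recover the closed form of [1, Theorem 1] as a corollary.

*Literature Survey:* The problem, the allocation formula and the theorem are due to [1]. The same authors treat causal CSI in [2]. Power allocation for a message common to two receivers was studied in [3]. The closest general method is that of [4], also used in [5]. It splits a max-min problem into three cases and, in one of them, seeks a weight that equalizes two rates. Our construction of the multipliers needs no such split.

The ingredients we use are classical. The optimality test is Everett's [6], and the fixed-point argument is Tarski's [7]. Composing two decreasing best responses is a device from duopoly theory; see Vives [8]. A pair of water levels also appears as an equilibrium in the multiple-access game of [9]. What we add is the application of this device to the two multipliers of [1]. Everything needed is proved below.

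## II. System Model

### A. Coding Scheme

We adopt the model of [1]. The message has $nB$ nats, where $B>0$ and $n$ is the number of channel uses per slot. Codebooks are Gaussian and independent across nodes and slots. A slot received at SNR $s$ contributes $\log(1+s)$, and a receiver decodes once its contributions add up to $B$.

### B. Relaying Protocol

Fix $1\le\widetilde K\le K-1$, and let $\gamma_k^{\mathsf{SR}},\gamma_k^{\mathsf{SD}},\gamma_k^{\mathsf{RD}}\ge0$ be the link SNRs in slot $k$. Phase 1 consists of the slots $k\le\widetilde K$, in which only S transmits. In Phase 2 the SNRs received from S and R add at D, so all the power of a slot goes to the node with the better link. The gains seen by R and D in slot $k$ are therefore

$$
(a_k,b_k)\triangleq\begin{cases}(\gamma_k^{\mathsf{SR}},\ \gamma_k^{\mathsf{SD}}), & k\le \widetilde K,\\ (0,\ \max\{\gamma_k^{\mathsf{SD}},\gamma_k^{\mathsf{RD}}\}), & k>\widetilde K.\end{cases}
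$$

## III. Optimal Solution with Full CSI

Section III-A states the problem, Section III-B proves the main theorem, and Section III-C specializes to static channels.

### A. Optimization Problem

For a power vector $\mathbf q\ge\mathbf 0$, write

$$
E(\mathbf q)=\sum_{k=1}^K q_k,\quad R(\mathbf q)=\sum_{k=1}^K\log(1+a_kq_k),\quad D(\mathbf q)=\sum_{k=1}^K\log(1+b_kq_k).
$$

Problem P1 of [1] is

$$
J(\widetilde K)\triangleq\min_{\mathbf q\ge\mathbf 0}E(\mathbf q)\quad\text{s.t.}\quad R(\mathbf q)\ge B,\quad D(\mathbf q)\ge B. \tag{1}
$$

We assume throughout that it is feasible, i.e., that some $a_k$ and some $b_k$ are positive.

### B. Fading Channel

We write $x,y\ge0$ for the multipliers $\lambda_1,\lambda_2$ of [1]. Define $p_k(x,y)$ as the least $t\ge0$ such that

$$
s_k(t)\triangleq\frac{xa_k}{1+a_kt}+\frac{yb_k}{1+b_kt}\le1. \tag{2}
$$

Let $\mathbf p(x,y)$ be the resulting power vector, and put

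$$
r(x,y)\triangleq R(\mathbf p(x,y)),\qquad d(x,y)\triangleq D(\mathbf p(x,y)).
$$

We need two lemmas, both proved in the Appendix. The first shows that $\mathbf p$ is the generalized water-filling of [1]. We use $[z]^+=\max\{z,0\}$ and $1/0=\infty$.

*Lemma 1:* We have

$$
p_k(x,y)=\begin{cases}\Big[\phi_{1k}+\sqrt{\phi_{1k}^2+\phi_{2k}}\Big]^+ & \text{if } a_kb_k>0,\\ [\,y-1/b_k\,]^+ & \text{if } xa_k=0,\\ [\,x-1/a_k\,]^+ & \text{if } yb_k=0,\end{cases} \tag{3}
$$

where

$$
\phi_{1k}=\frac12\Big(x+y-\frac1{a_k}-\frac1{b_k}\Big),\qquad \phi_{2k}=\frac{x}{b_k}+\frac{y}{a_k}-\frac1{a_kb_k}.
$$

The functions $p_k,r,d$ are continuous and non-decreasing in each variable. Moreover, $r\to\infty$ as $x\to\infty$, and $d\to\infty$ as $y\to\infty$.

Call a pair $(x,y)\ge\mathbf 0$ *matched* if

- $r(x,y)\ge B$, with equality if $x>0$, and
- $d(x,y)\ge B$, with equality if $y>0$.

*Lemma 2:* If $(x,y)$ is matched, then $\mathbf p(x,y)$ is the unique optimal solution of Problem P1.

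By Lemma 1, each receiver has a least multiplier that lets it decode:

$$
u(y)\triangleq\min\{x\ge0: r(x,y)\ge B\},\qquad v(x)\triangleq\min\{y\ge0: d(x,y)\ge B\}. \tag{4}
$$

The two thresholds of [1] are the following.

- $\lambda_2'$ solves $d(0,\lambda_2')=B$. The function $d(0,y)=\sum_k\log\max\{1,b_ky\}$ is strictly increasing wherever it is positive, so the only solution is $\lambda_2'=v(0)$.
- $\lambda_2''$ is the value of $y$ in a solution $(x,y)\ge\mathbf 0$ of $r(x,y)=d(x,y)=B$. If there is no such solution, we set $\lambda_2''=\infty$ (see Remark 1).

*Theorem 1 ([1, Theorem 2]):* Problem P1 has a unique optimal solution $\mathbf p^\star$. Suppose that $p_j^\star>0$ for some $j>\widetilde K$, as is the case when the relay is active. Then $\lambda_2''$ is uniquely defined, and

$$
\mathbf p^\star=\mathbf p(\widetilde\lambda_1,\lambda_2^\star),\qquad J(\widetilde K)=\sum_{k=1}^Kp_k(\widetilde\lambda_1,\lambda_2^\star),\qquad \lambda_2^\star=\min\{\lambda_2',\lambda_2''\}, \tag{5}
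$$

where $\widetilde\lambda_1=u(\lambda_2^\star)$ solves $d(\widetilde\lambda_1,\lambda_2^\star)=B$. If all $\gamma_k^{\mathsf{SD}}$ in Phase 1 are positive, as the formulas of [1] presuppose, then any non-negative solution of this equation may serve as $\widetilde\lambda_1$.

*Proof:* We first find a matched pair. Since $r$ and $d$ are non-decreasing, $u$ and $v$ are non-increasing. Hence $h=v\circ u$ is a non-decreasing map of $[0,v(0)]=[0,\lambda_2']$ into itself. Let

$$
T=\{t\in[0,\lambda_2']: t\le h(t)\},\qquad y=\sup T,
$$

and note that $0\in T$. Every $t\in T$ satisfies $t\le h(t)\le h(y)$, so $y\le h(y)$. Applying $h$ shows that $h(y)\in T$, so $h(y)=y$.

Put $x=u(y)$, so that $y=v(x)$. By continuity, a positive minimum in (4) meets its constraint with equality. Thus $(x,y)$ is matched, and Lemma 2 gives the unique optimum $\mathbf p^\star=\mathbf p(x,y)$.

We now identify $y$. Since $a_j=0$ and $p_j^\star>0$, formula (3) gives

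$$
y=p_j^\star+1/b_j>0, \tag{6}
$$

and therefore $d(x,y)=B$.

- Suppose that $r=d=B$ has a non-negative solution. Every such solution is matched, so it yields $\mathbf p^\star$, and its second coordinate is also given by (6). Hence $\lambda_2''=y\le\lambda_2'$.
- Suppose that it has none. Then $r(x,y)>B$, so $x=0$ and $y=v(0)=\lambda_2'<\lambda_2''$.

In both cases $y=\lambda_2^\star$, which proves (5).

Finally, let $x'\ge0$ also solve $d(x',y)=B$. The vectors $\mathbf p(x',y)$ and $\mathbf p(x,y)$ are ordered coordinatewise, agree in Phase 2, and have the same value of $D$. If $b_k>0$ throughout Phase 1, they must be equal. ■

*Remark 1 (The convention for $\lambda_2''$):* The case in which $r=d=B$ has no non-negative solution is left implicit in [1]. Instead of setting $\lambda_2''=\infty$, one could admit $x<0$, with each $p_k$ either zero or a positive root of $s_k(t)=1$. Such powers satisfy $p_k\le[y-1/b_k]^+$, so $D=B$ forces $y\ge\lambda_2'$. The minimum in (5) is thus $\lambda_2'$ under either convention.

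*Remark 2 (Phase 1 powers need not be monotone):* Part 2 of [1, Lemma 3] asserts that every Phase 1 power is non-increasing in $y$ along the curve $d(x,y)=B$. Take $K=3$, $\widetilde K=2$, $B=\log8$ and

$$
(a_1,a_2,a_3)=(1/8,\,7,\,0),\qquad (b_1,b_2,b_3)=(1,1,1),
$$

with $\gamma_3^{\mathsf{RD}}=1>\gamma_3^{\mathsf{SD}}$. By (3),

$$
\mathbf p(50/7,\,0)=(0,7,0),\qquad \mathbf p(0,2)=(1,1,1).
$$

Both vectors have $D=\log8$, yet $p_1$ rises from $0$ to $1$ as $y$ goes from $0$ to $2$. The relay is active in this example, since $r(0,2)=\log9$ makes $(0,2)$ matched. Our proof uses only monotonicity in one multiplier with the other held fixed.

*Remark 3 (Silent Phase 2):* The fixed point yields $\mathbf p^\star$ whether or not Phase 2 is used, but (5) can fail if it is not. For $K=2$, $\widetilde K=1$, $B=\log2$, $a_1=1$ and $(b_1,b_2)=(2,1)$, the optimum is $(1,0)$. Here $\lambda_2'=1$ and $\lambda_2''=\infty$, and $\mathbf p(0,1)=(1/2,0)$ is infeasible. A silent Phase 2 belongs to the no-relaying case, which [1] handles separately by ordinary water-filling.

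### C. Static Channel

Suppose that the SNRs do not depend on $k$. Write $m=\widetilde K$, $a=\gamma^{\mathsf{SR}}$, $b=\gamma^{\mathsf{SD}}$ and $c=\max\{\gamma^{\mathsf{SD}},\gamma^{\mathsf{RD}}\}$.

*Corollary 1 ([1, Theorem 1]):* If $0<b<a$, then $J(m)=f(\max\{B_1,B_2\})$, where

$$
f(z)=m\,\frac{e^{z/m}-1}{b}+(K-m)\,\frac{e^{(B-z)/(K-m)}-1}{c},
$$

$$
B_1=m\log\Big(1+\frac ba\big(e^{B/m}-1\big)\Big),\qquad B_2=\frac mK B-\frac{m(K-m)}K\log\frac cb .
$$

## IV. Conclusion

We have given an elementary proof of the full-CSI theorem of [1] for a fixed listening period and an active relay. The multipliers come from a fixed point of a monotone map in one variable, and the rule $\min\{\lambda_2',\lambda_2''\}$ follows by reading the water level from one Phase 2 slot. No analysis of the allocation along a constraint curve is required.

## Appendix

### A. Proof of Lemma 1

If $xa_k=0$ or $yb_k=0$, then (2) is a linear inequality in $t$ and gives the last two lines of (3). If $a_kb_k>0$, clearing denominators turns (2) into $Q(t)\ge0$, where

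$$
Q(t)=\Big(t+\frac1{a_k}\Big)\Big(t+\frac1{b_k}\Big)-x\Big(t+\frac1{b_k}\Big)-y\Big(t+\frac1{a_k}\Big)=t^2-2\phi_{1k}t-\phi_{2k}.
$$

The first expression shows that $Q\le0$ at $t=-1/\max\{a_k,b_k\}$. Hence $Q$ has real roots and the smaller one is negative. So $t\ge0$ satisfies (2) exactly when it is at least the larger root, which gives the first line of (3).

For each $k$, one line of (3) is valid for all $x,y\ge0$, so $p_k$ is continuous. It is non-decreasing in $x$ and $y$ because $s_k(t)$ is. Both properties pass to $r$ and $d$. Finally, $r(x,y)\ge r(x,0)$ and $d(x,y)\ge d(0,y)$, and these lower bounds tend to infinity by (3) and feasibility. ■

### B. Proof of Lemma 2

Let $\mathbf p=\mathbf p(x,y)$ and $L=E-xR-yD$. The function $L$ is a sum of terms, one per slot, and the $k$th term has derivative $1-s_k(t)$. Since $s_k$ is either zero or strictly decreasing, this derivative is negative for $0\le t<p_k$ and positive for $t>p_k$. Thus $\mathbf p$ is the unique minimizer of $L$ over non-negative vectors.

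As $(x,y)$ is matched, $\mathbf p$ is feasible, and every feasible $\mathbf q\ne\mathbf p$ satisfies

$$
E(\mathbf q)\ \ge\ L(\mathbf q)+(x+y)B\ >\ L(\mathbf p)+(x+y)B\ =\ E(\mathbf p).\qquad ■
$$

### C. Proof of Corollary 1

Take the matched pair $(x,y)$ from the proof of Theorem 1. The optimum $\mathbf p(x,y)$ is constant on each phase. Let $z=m\log(1+bp_1)$. The relay constraint reads $z\ge B_1$, with equality if $x>0$. Since $0<b<a$, we have $0<B_1<B$, and in particular $p_1>0$.

If $x>0$, then $z<B$, so D needs $p_K>0$. If $x=0$, then $p_K\ge p_1>0$ because $c\ge b$. In either case $y=p_K+1/c>0$, so $d(x,y)=B$. This gives $cy=e^{(B-z)/(K-m)}$ and $J(m)=f(z)$.

By Lemma 1, $p_1\ge y-1/b$, with equality if $x=0$. This inequality says $e^{z/m}\ge by$, which rearranges to $z\ge B_2$. Thus $z$ is at least both $B_1$ and $B_2$, and equals one of them. ■
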